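# A sharp sample size threshold for estimating database incompleteness from tandem mass spectra with randomly missing peaks

Claude

*Autonomous unpublished manuscript*

## Abstract

Error rates for peptide-spectrum matches depend on the fraction $\pi_0$ of spectra whose generating peptides are absent from the searched database. Decoy-based estimates of $\pi_0$ assume that absent peptides score like decoys, which is doubtful when they are close relatives of database entries. We determine how many spectra are needed without this assumption. In our model a spectrum shows each cleavage site independently with known probability $\rho$ and carries no other information. For worst-case databases of $M$ peptides of unrestricted length, we prove a sharp threshold at $M^{c(\rho)}$ spectra and give $c(\rho)$ for every $\rho\in(0,1)$. With a larger exponent, $\pi_0$ is consistently estimable. With a smaller one, no method can distinguish $\pi_0\approx0$ from $\pi_0\approx1$. The exponent equals $\log_2(1/\rho)$ exactly when $\rho\ge\rho_*\approx0.303$, and is asymptotic to $2/\{\rho\log(1/\rho)\}$ as $\rho\to0$. In the same model, the probability that a prespecified rule returns a correct match is consistently estimable from $M^\alpha$ spectra for every $\alpha>0$.

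**Keywords:** Database incompleteness; Mass spectrometry; Minimax lower bound; Nanobody; Peptide-spectrum match; Population recovery

## 1 Introduction

A database search assigns each tandem mass spectrum to a peptide in a target database $\mathcal T$. The assignment is wrong if the generating peptide is outscored by another entry, or if it is missing from $\mathcal T$ [1]. McKennan, Sang and Shi [2] call these score-ordering and database incompleteness errors. They show that decoys understate the first kind in nanobody proteomes, whose peptides are very similar, and they quantify it with Bayes factors instead.

Their method still uses decoys for the second kind. Assumption (ii) of their proposition on decoy p-values requires that a spectrum generated outside $\mathcal T$ have a best target score distributed like a best decoy score. Their evidence for this comes from spectra with shifted precursor masses. However, a peptide missed when a nanobody repertoire is sequenced may share its mass and most of its fragments with many database entries. Such "neighbor" peptides are known to distort decoy-based error estimates [3]. We therefore ask whether the remaining decoy assumption can be removed, and at what cost in data.

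We keep one feature of the generating model in [2], the random loss of predicted peaks. The closest mathematical work then concerns lossy population recovery [4–7], where the goal is to estimate the probability of an individual string from partially erased samples. Let $r=(1-\rho)/\rho$. Polyanskiy, Suresh and Wu [6] show that accuracy $\delta$ takes $\delta^{-2\max(1,r)}$ samples, up to logarithmic factors. Summing their estimates over $\mathcal T$ recovers $\pi_0$ from order $M^{2\max(1,r)}$ spectra, but their lower bound does not grow with $M$. Polyanskiy and Wu [8] express the minimax risk of any such linear functional as a modulus of continuity, which must still be evaluated. Kou, Wang and Meka [9] determine the cost of learning halfspaces from erased samples, up to constants in the exponent. To our knowledge, the exponent for the total probability of $M$ strings, under a distribution with unrestricted support, has not been determined.

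In this work we find that exponent. Within the peak dropout model of Section 2, our contributions are:

- **(a)** matching upper and lower bounds on the worst-case exponent for every $\rho$, and the point at which its formula changes;
- **(b)** the worst-case minimax risk within a factor of 32 at every sample size, when spectra have known and possibly unequal detection probabilities of at least $1/2$;
- **(c)** a proof that the probability of a correct match under a prespecified rule has exponent zero.

Our upper bound builds on two earlier ideas. The first is the use of complex analysis for a single string [5–7], which we place in Calderón's interpolation framework [10]. The second is to follow the most common continuation among the candidate strings and charge for departures from it, as in the halving algorithm and its quantum version [11]. The new ingredient is an explicit family of interpolating functions that combines these without loss in the exponent. The lower bound uses Le Cam's method with matched low-order moments, as is standard, with a construction chosen to meet the upper bound.

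Section 2 describes the model, Sections 3 and 4 state the results, and Section 5 discusses their scope. Proofs are in the Supplement.

## 2 Observed data and the peak dropout model

We identify a peptide with its sequence of prefix masses $x\in\mathcal A^n$, where $\mathcal A$ is a finite set. Generators $X_1,\dots,X_q$ are drawn independently from an unknown and unrestricted distribution $\pi$ on $\mathcal A^n$. Spectrum $S_g$ shows each coordinate of $X_g$ independently with known probability $\rho\in(0,1)$, and shows $*$ in its place otherwise. We write $\varepsilon=1-\rho$ and $r=\varepsilon/\rho$. Logarithms are natural unless a base is given.

For a known database $\mathcal T\subseteq\mathcal A^n$, define
$$\pi_0=1-\pi(\mathcal T),\qquad \text{DI-fdr}_g=\Pr(X_g\notin\mathcal T\mid S_g).$$
The latter is the database incompleteness error rate of [2], and its mean is $\pi_0$. We study
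$$\mathcal R(M,q)=\sup_{n,\ \mathcal A,\ |\mathcal T|\le M}\ \inf_{\hat\pi_0}\ \sup_\pi\ \mathbb E(\hat\pi_0-\pi_0)^2 .$$
Estimators may be randomized and may use any decoys built from $\mathcal T$. The constant estimate $1/2$ shows that $\mathcal R\le1/4$.

**Remark 2.1.** Our lower bounds use binary strings of length $O(\log M)$, which correspond to actual amino acid sequences. Concatenate $n$ blocks, each either AV or VA. The resulting peptides share their precursor mass and all fragments from cleavages between blocks. The cleavage inside a block reveals its orientation. If each b and y ion is detected independently with probability $d$, then $\varepsilon=(1-d)^2$.

**Remark 2.2.** The lower bounds survive any further corruption of the spectra that does not otherwise depend on the generator, such as removing site labels, perturbing masses or adding noise peaks. The upper bounds use the model as stated.

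## 3 The number of spectra needed to estimate database incompleteness

### 3.1 A sharp threshold

Let $H(p)=-p\log p-(1-p)\log(1-p)$, and define
$$\Gamma(v)=\max_{\lambda\ge0:\ \sinh^2\lambda<r}\left\{2\lambda v+\log\left(1-\frac{\sinh^2\lambda}{r}\right)\right\},\qquad c(\rho)=\sup_{0<p\le1/2}\frac{\Gamma\{2\sqrt{p(1-p)}\}}{H(p)}.\tag{3.1}$$

**Theorem 3.1.** *Fix $\rho\in(0,1)$ in the model of Section 2, and let $c=c(\rho)$.*

*(i) For all $M,q\ge1$ and all $\theta\in(0,1)$ with $r\theta\le1/2$,*
$$\mathcal R(M,q)\le\left(M^{c+3r^3\theta^2}/q\right)^{\theta}.$$
*In particular, $\mathcal R(M,q)\to0$ as $M\to\infty$ if $q\ge M^\alpha$ for a fixed $\alpha>c$.*

*(ii) Suppose $q\le M^\alpha$ for a fixed $\alpha\in(0,c)$. There are databases $\mathcal T\subseteq\{0,1\}^n$ with $|\mathcal T|\le M$ and $n=O(\log M)$, and distributions $\pi^+,\pi^-$, such that*
$$\pi^+(\mathcal T)\to1,\qquad\pi^-(\mathcal T)\to0$$
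*as $M\to\infty$, while the total variation distance between the two laws of $(S_1,\dots,S_q)$ tends to zero. In particular, $\mathcal R(M,q)\to1/4$.*

Part (ii) also applies to local error rates. Under $\pi^+$ and $\pi^-$, $\text{DI-fdr}_g$ converges in mean to 0 and 1, respectively. Any estimate of it therefore has mean absolute error at least $1/2-o(1)$ under one of the two.

### 3.2 A phase transition in the exponent

The familiar hard example for erasures is parity. Let $\mathcal T$ contain the binary strings with an even number of ones. The uniform distributions on $\mathcal T$ and its complement can only be distinguished through spectra with no missing sites, which gives the exponent $\log_2(1/\rho)$. The next result says when this example is the worst.

**Proposition 3.1.** *Let $r_*\approx2.304$ be the unique positive solution of $\log(1+2r)=\log_2(1+r)$, and let $\rho_*=1/(1+r_*)\approx0.303$. Then $c(\rho)=\log_2(1/\rho)$ for $\rho\ge\rho_*$, and $c(\rho)>\log_2(1/\rho)$ for $\rho<\rho_*$. As $\rho\to0$,*
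$$c(\rho)\sim\frac{2}{\rho\log(1/\rho)}.$$

Thus the transition differs from the one at $\rho=1/2$ for a single string [6]. Below $\rho_*$, our hardest databases consist of variants of one ancestral sequence. The maximizing $p$ in (3.1) is the fraction of sites at which they differ from it.

### 3.3 Finite samples and heterogeneous spectra

Detection rates vary between spectra [2]. When they are known and at least $1/2$, the risk can be determined up to a constant.

**Theorem 3.2.** *Suppose spectrum $g$ has its own known detection probability $\rho_g\in[1/2,1)$, and let $q_{\rm eff}=\sum_{g=1}^q\rho_g^{\log_2M}$. For every database with $|\mathcal T|\le M$, there is an estimator of $\pi_0$ that is unbiased and has variance at most $1/q_{\rm eff}$ under every $\pi$. Moreover,*
$$\tfrac1{32}\min(1,1/q_{\rm eff})\le\mathcal R(M,q)\le\min(1,1/q_{\rm eff}).$$
*The lower bound holds for all $\rho_g\in(0,1)$.*

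When $M$ is a power of two, $q_{\rm eff}$ is the expected number of spectra that show all of $\log_2M$ specified sites.

## 4 Estimating the error rate of a matching rule

A matching rule $\phi$ sends a spectrum to a peptide in $\mathcal T$ or abstains. An example is to report the peptide with the largest Bayes factor when it clears a fixed threshold. The marginal false discovery rate of the rule is $1-\Pr\{\phi(S)=X\}/\Pr\{\phi(S)\in\mathcal T\}$. The denominator can be estimated by a sample proportion, so only the numerator is at issue.

**Theorem 4.1.** *Fix $\rho\in(0,1)$ and $\alpha>0$ in the model of Section 2, and let $q\ge M^\alpha$. For each database with $|\mathcal T|\le M$ and each deterministic rule $\phi$ specified before the data are seen, there is an estimator of $\Pr\{\phi(S)=X\}$ whose mean squared error tends to zero as $M\to\infty$, uniformly in $n,\mathcal A,\mathcal T,\phi$ and $\pi$.*

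The marginal false discovery rate is therefore consistently estimable from $M^\alpha$ spectra whenever the reporting probability is bounded away from zero. The proof holds out a small fraction of the peaks in each spectrum. It needs $c(\rho)=o(1/\rho)$, so the exponent $2r$ obtained by summing single-string estimates would not suffice.

## 5 Discussion

The method of [2] obtains match error rates by first estimating database incompleteness. In the peak dropout model, Theorem 3.1 gives the exact worst-case exponent for carrying out that step without a decoy assumption. Theorem 4.1 shows that this intermediate quantity is harder to estimate than the overall error rate of a fixed rule.

These results concern worst-case databases and do not show that the analyses in [2] are miscalibrated. The model omits sequence-specific intensities and retention times, which can separate peptides that our examples confuse. Since precursor mass is observed, the relevant $M$ in practice is the number of candidates sharing a precursor mass. Theorem 3.2 also shows that a subset of nearly complete spectra can greatly reduce the cost. Finally, Theorem 4.1 is an asymptotic existence result, and a practical estimator remains to be found.

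---

# Supplementary material

## S1 Preliminaries

Let $L=1+2r$. For $\nu\in(0,\infty)$, set
$$s=e^{-\nu},\qquad u=\tanh(\nu/2)=\frac{1-s}{1+s},\qquad v=\tanh\nu,\qquad p_\nu=\frac{u^2}{1+u^2}.$$
Then $p_\nu$ ranges over $(0,1/2)$ and $v=2u/(1+u^2)=2\sqrt{p_\nu(1-p_\nu)}$. Define $\lambda>0$, $\kappa$ and $V$ by
$$\sinh(\nu+2\lambda)=L\sinh\nu,\qquad\kappa=\nu+\lambda,\qquad V=1-\sinh^2\lambda/r .$$
Expanding the first equation gives $\sinh\lambda\cosh\lambda=rvV$. Hence $0<V<1$, and $\lambda$ is the stationary point of the concave function maximized in (3.1). It follows that
$$\lambda\le rv\le2ru,\qquad\Gamma(v)=2\lambda v+\log V,\qquad\Gamma'(v)=2\lambda.\tag{S1}$$
With $y=v^{-2}-1=1/\sinh^2\nu$, we also have
$$2\lambda=\operatorname{arsinh}(L\sinh\nu)-\nu=\int_1^L(\xi^2+y)^{-1/2}\,d\xi\le\log L.\tag{S2}$$
As $\nu\to0$, $\lambda\sim r\nu$. As $\nu\to\infty$, $2\lambda\to\log L$ and $V\to(1+r)/L$. Since $\Gamma$ is continuous, $\Gamma(1)=\log(1+r)$.

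Let $\tau=\tanh\kappa$. The equation $\sinh(\kappa+\lambda)=L\sinh(\kappa-\lambda)$ says that $\tanh\lambda=\varepsilon\tau$. Therefore
$$\sinh\nu=\rho\sinh\kappa\cosh\lambda,\qquad\cosh\nu=(1-\varepsilon\tau^2)\cosh\kappa\cosh\lambda,\qquad V=(1-\varepsilon\tau^2)\cosh^2\lambda.$$
Substitution gives two identities, used for the upper and lower bounds respectively:
$$\frac{\sinh^2\lambda}{\varepsilon\sinh^2\kappa}+\frac{\sinh^2\nu}{\rho\sinh^2\kappa}=V,\qquad\frac{1+\rho\sinh^2\kappa}{\cosh^2\nu}=\frac1V.\tag{S3}$$

We also use the two-point bound. Suppose two laws $P,P'$ of the data have values of $\pi_0$ that differ by $\delta$. Minimizing the average risk pointwise and applying Cauchy–Schwarz shows that every estimator has maximum risk at least
$$\frac{\delta^2}{2}\sum\frac{PP'}{P+P'}\ge\frac{\delta^2}4\Big(\sum\sqrt{PP'}\Big)^2.\tag{S4}$$

## S2 Proof of Theorem 3.1(i)

### S2.1 Norms

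Write $\mathbb E_x$ for expectation over a spectrum $S$ generated by $x$. For a complex function $G$ of a spectrum, let $\|G\|=\max_x(\mathbb E_x|G|^2)^{1/2}$. For $f:\mathcal A^n\to\mathbb C$, let
$$N(f)=\min\{\|G\|:\mathbb E_xG=f(x)\text{ for all }x\}.$$
This is a norm. It is finite because $G$ can be taken to be $\rho^{-n}f(S)$ on complete spectra and zero otherwise.

Call a family of functions $F_\zeta:\mathcal A^n\to\mathbb C$ *admissible* if it is bounded and continuous in $\zeta$ on the strip $0\le\operatorname{Re}\zeta\le1$ and holomorphic inside. Its *size* is the larger of $\sup_{\operatorname{Re}\zeta=0}\|F_\zeta\|_\infty$ and $\sup_{\operatorname{Re}\zeta=1}N(F_\zeta)$.

Fix $\theta$ as in the theorem. Let $\|f\|_\theta$ be the infimum of the sizes of admissible families with $F_\theta=f$, and put $\Lambda(f)=\|f\|_\theta^{2/\theta}$. For $a\in\mathcal A$, let $f_a=f(a,\cdot)$, a function on $\mathcal A^{n-1}$.

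### S2.2 Adding one cleavage site

**Lemma S2.1.** *Let $0<s<1$ and $0\le\beta\le(1-s)^2$, and define*
$$A(z)=\frac{s+z}{1+sz},\qquad B(z)=\frac{\beta z}{(1-sz)^2},\qquad C(z)=A(-z)+B(z).$$
*For $|z|=t\in(0,1]$, let $W=s(1-t^2)/(1-s^2t^2)$ and $U=t(1-s^2)/(1-s^2t^2)$. Then*
$$|A(z)-W|=|C(z)-W|+|B(z)|=U.$$

*Proof.* Using $t^2=z\bar z$,
$$W-A(-z)=\frac{(1-s^2)(z-st^2)}{(1-s^2t^2)(1-sz)}=\frac{(1-s^2)|1-sz|^2}{1-s^2t^2}\cdot\frac{z}{(1-sz)^2}.$$
This has modulus $U$, and replacing $z$ by $-z$ gives $|A(z)-W|=U$. The first factor on the right is at least $(1-s^2)(1-st)/(1+st)\ge(1-s)^2\ge\beta$. Thus $B(z)=\chi\{W-A(-z)\}$ for some $\chi\in[0,1]$, and $C(z)-W=-(1-\chi)\{W-A(-z)\}$. ∎

**Lemma S2.2.** *For $\nu\in(0,\infty)$, let $\ell_0=2\lambda u+\log V$ and $\ell_1=2\lambda/u+\log V$. For every $f$ and every symbol $o\in\mathcal A$,*
$$\Lambda(f)\le\max\Big\{e^{\ell_0}\Lambda(f_o),\ e^{\ell_1+2r^3\theta^2}\max_{a\ne o}\Lambda(f_a)\Big\}.\tag{S5}$$

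*Proof.* Put $z=e^{-\lambda\zeta}$, $z_0=e^{-\lambda\theta}$ and $w=\tanh(\lambda\theta/2)$. By (S1),
$$w/u\le\lambda\theta/(2u)\le r\theta\le1/2,$$
so $z_0>s$. In Lemma S2.1 take
$$\beta=(z_0-s)(1-sz_0)/z_0=1+s^2-s(z_0+1/z_0)\in(0,(1-s)^2].$$
Then $C(z_0)=0$, and
$$a_0:=A(z_0)=\frac{1-uw}{1+uw},\qquad b_0:=B(z_0)=\frac{u-w}{u+w}.$$

Let $Q$ exceed $\|f_o\|_\theta/a_0$ and every $\|f_a\|_\theta/b_0$ with $a\neq o$. Choose admissible families of size at most $Q$ with $F^o_\theta=f_o/a_0$ and $F^a_\theta=f_a/b_0$. Define
$$F_\zeta(o,\cdot)=A(z)F^o_\zeta,\qquad F_\zeta(a,\cdot)=C(z)F^o_\zeta+B(z)F^a_\zeta\quad(a\ne o).$$
This family is admissible and $F_\theta=f$.

On $\operatorname{Re}\zeta=0$ we have $t=1$, $W=0$ and $U=1$. Lemma S2.1 gives $\|F_\zeta\|_\infty\le Q$.

On $\operatorname{Re}\zeta=1$ we have $t=e^{-\lambda}$, so $W=\sinh\lambda/\sinh\kappa$ and $U=\sinh\nu/\sinh\kappa$. For each symbol $a$, let $G^a$ be unbiased for $F^a_\zeta$ with $\|G^a\|\le Q$. Define $G$ according to what the first site shows:
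$$G(*,\cdot)=\frac W\varepsilon G^o,\qquad G(o,\cdot)=\frac{A-W}\rho G^o,\qquad G(a,\cdot)=\frac{(C-W)G^o+BG^a}{\rho}\quad(a\neq o).$$
Then $G$ is unbiased for $F_\zeta$. By Minkowski's inequality, Lemma S2.1 and (S3),
$$\|G\|^2\le Q^2(W^2/\varepsilon+U^2/\rho)=Q^2V.$$
The family $V^{(\theta-\zeta)/2}F_\zeta$ therefore has size at most $V^{\theta/2}Q$, so $\Lambda(f)\le VQ^{2/\theta}$.

It remains to bound $a_0$ and $b_0$. Convexity of artanh on $[0,1)$ gives
$$-\log a_0=2\operatorname{artanh}(uw)\le\lambda\theta u.$$
Since $\operatorname{artanh}x\le x+x^3/2$ on $[0,1/2]$,
$$-\log b_0=2\operatorname{artanh}(w/u)\le\lambda\theta/u+r^3\theta^3.$$
Taking the infimum over $Q$ proves (S5). ∎

The pair $(\ell_0,\ell_1)$ extends continuously to $\nu\in[0,\infty]$. It equals $(0,4r)$ at zero and $(\Gamma(1),\Gamma(1))$ at infinity. By continuity, (S5) holds at both endpoints.

**Lemma S2.3.** *For every $p\in[0,1/2]$, there is $\nu\in[0,\infty]$ with $e^{\ell_0}(1-p)^c\le1$ and $e^{\ell_1}p^c\le1$.*

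*Proof.* If $p=0$ or $c\log\{(1-p)/p\}\ge4r$, take $\nu=0$. Otherwise the intermediate value theorem gives $\nu\in(0,\infty]$ with $\ell_1-\ell_0=c\log\{(1-p)/p\}$. The numbers $\ell_0+c\log(1-p)$ and $\ell_1+c\log p$ are then equal. Average them with weights $1-p_\nu$ and $p_\nu$, where $p_\infty=1/2$. By (S1), Gibbs' inequality and (3.1), their common value is
$$\Gamma(v)+c\{(1-p_\nu)\log(1-p)+p_\nu\log p\}\le\Gamma(v)-cH(p_\nu)\le0.\qquad∎$$

### S2.3 Constructing the estimator

For real $f$, define
$$\Delta_q(f)=\min_{G\text{ real}}\Big\{\max_x|f(x)-\mathbb E_xG|+q^{-1/2}\|G\|\Big\}.$$
For the minimizing $G$, the average $q^{-1}\sum_gG(S_g)$ estimates $\mathbb Ef(X)$ with root mean squared error at most $\Delta_q(f)$ under every $\pi$. Theorem 3.1(i) is thus the case $f=1_{\mathcal T}$ of the following result.

**Proposition S2.1.** *Let $c_\theta=c+3r^3\theta^2$. If $f:\mathcal A^n\to[-1,1]$ is nonzero at no more than $m$ points, then $\Delta_q(f)\le(m^{c_\theta}/q)^{\theta/2}$.*

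*Proof.* We may assume the support has exactly $m\ge1$ points. We first show $\Lambda(f)\le m^{c_\theta}$ by induction on $n$. For $n=0$, use a constant family.

For $n\ge1$, let $m_a$ be the support size of $f_a$, and let $o$ maximize it. Put $p=\min(1/2,1-m_o/m)$. Then $m_o\le(1-p)m$, and $m_a\le pm$ for $a\ne o$. Apply (S5) with $\nu$ from Lemma S2.3. By induction, the first term is at most $m^{c_\theta}$. The second is at most
$$e^{2r^3\theta^2}p^{3r^3\theta^2}m^{c_\theta}\le m^{c_\theta},$$
because $p\le1/2$ and $e^2<8$.

Now take an admissible family of size $Q$ with $F_\theta=f$. The value at $\theta$ of $q^{(\zeta-\theta)/2}F_\zeta$ is its integral against harmonic measure on the boundary of the strip. This measure gives mass $1-\theta$ to the left line and $\theta$ to the right. Splitting the integral gives $f=f^0+f^1$ with
$$\|f^0\|_\infty\le(1-\theta)q^{-\theta/2}Q,\qquad N(f^1)\le\theta q^{(1-\theta)/2}Q.$$
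The real part of an estimator attaining $N(f^1)$ shows that $\Delta_q(f)\le q^{-\theta/2}Q$. Take the infimum over families. ∎

## S3 Proof of Theorem 3.1(ii)

By (3.1) and continuity, there are $\nu\in(0,\infty)$ and $p_+\in(p_\nu,1/2)$ with $\Gamma(v)>\alpha H(p_+)$. Let $n=\lfloor\log M/H(p_+)\rfloor$, and let $\mathcal B\subseteq\{0,1\}^n$ contain the strings with at most $p_+n$ ones. Then $|\mathcal B|\le e^{nH(p_+)}\le M$ and $q\le e^{\alpha H(p_+)(n+1)}$.

**Step 1: a signed measure.** For $z\in\mathbb C$, define a complex measure on $\{0,1\}$ by
$$\mu_z(0)=\frac{(1+sz)^2}{2(1+s^2)},\qquad\mu_z(1)=-\frac{(1-sz)^2}{2(1+s^2)}.$$
Its total mass is $2sz/(1+s^2)$. For $|z|=t$, its $\ell_1$ norm is $\omega(t)=(1+s^2t^2)/(1+s^2)$. Also $|\mu_1(1)|=p_\nu$. With $j=\lceil\sqrt n\rceil$, define real signed measures $\sigma_k$ by
$$\Big(\frac{1+z}2\Big)^j\mu_z^{\otimes n}=\sum_{k=0}^{2n+j}z^k\sigma_k.\tag{S6}$$
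At $z=1$ the left side has norm one. We may therefore choose $k$ so that $\sigma=\sigma_k$ satisfies $\|\sigma\|_1\ge1/(4n)$.

For each $t>0$, Cauchy's formula gives $1/(4n)\le t^{-k}\max(1,t)^j\omega(t)^n$. Every limit point $\bar k$ of $k/n$ thus satisfies $\log\omega(t)\ge\bar k\log t$ for all $t>0$. Equality holds at $t=1$, so $\bar k=\omega'(1)=1-v$. Hence
$$k/n\to1-v.\tag{S7}$$
The total mass of the left side of (S6) is a polynomial divisible by $z^n$. For large $n$ we have $k<n$, so $\sigma$ has total mass zero.

**Step 2: concentration on $\mathcal B$.** Cauchy's formula on the unit circle gives
$$|\sigma|(\mathcal B^c)\le\max_{|z|=1}\Big|\frac{1+z}2\Big|^j|\mu_z|^{\otimes n}(\mathcal B^c).$$
Here $|\mu_z|$ is a probability measure. On a fixed arc around 1 it satisfies $|\mu_z(1)|\le(p_\nu+p_+)/2$, so Hoeffding's inequality bounds the second factor by $e^{-\Omega(n)}$. Off that arc, the first factor is $e^{-\Omega(\sqrt n)}$. Thus $|\sigma|(\mathcal B^c)=o(\|\sigma\|_1)$.

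**Step 3: the spectra barely depend on $\sigma$.** Let $K$ be the linear map from measures on generators to measures on spectra. Put $t=e^{-\lambda}$, so that $st=e^{-\kappa}$. For $|z|=t$, let $\pi_z=\{|\mu_z|/\omega(t)\}^{\otimes n}$, and let $\bar\pi$ be the average of $\pi_z$ over this circle. These are probability measures with full support.

For one site, the observed and missing outcomes contribute
$$\sum_S\frac{|K\mu_z(S)|^2}{K\{|\mu_z|/\omega(t)\}(S)}=\rho\,\omega(t)^2+\frac{4\varepsilon s^2t^2}{(1+s^2)^2}=t^2\,\frac{1+\rho\sinh^2\kappa}{\cosh^2\nu}=\frac{t^2}V,$$
by (S3). For $n$ sites the sum factorizes. Cauchy's formula and Cauchy–Schwarz give
$$|K\sigma(S)|^2\le t^{-2k}\,K\bar\pi(S)\ \operatorname*{avg}_{|z|=t}\frac{|K\mu_z^{\otimes n}(S)|^2}{K\pi_z(S)}.$$
By (S7) and (S1), it follows that
$$\sum_S\frac{|K\sigma(S)|^2}{K\bar\pi(S)}\le t^{2(n-k)}V^{-n}=e^{-n\Gamma(v)+o(n)}.\tag{S8}$$

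**Step 4: the database and the two distributions.** Let $\sigma^\pm$ be the positive and negative parts of $\sigma$, and set
$$\mathcal T=\{x\in\mathcal B:\sigma(x)>0\},\qquad\pi^\pm=\Big(1-\frac1n\Big)\frac{2\sigma^\pm}{\|\sigma\|_1}+\frac{\bar\pi}n.$$
These are probability measures by Step 1. Step 2 gives $\pi^+(\mathcal T)\to1$, while $\pi^-(\mathcal T)\le1/n$. By (S8), the squared Hellinger distance for one spectrum is at most
$$\sum_S\frac{\{K\pi^+(S)-K\pi^-(S)\}^2}{K\pi^+(S)+K\pi^-(S)}\le64n^3e^{-n\Gamma(v)+o(n)}=o(1/q).$$
Squared Hellinger distance is subadditive over independent samples. The Hellinger and total variation distances between the two laws of the data therefore tend to zero, and (S4) gives $\mathcal R(M,q)\to1/4$. ∎

## S4 Proof of Proposition 3.1

The function $\log(1+2r)-\log_2(1+r)$ vanishes at zero, increases, and then decreases to $-\infty$. So $r_*$ is unique, and the function is nonnegative exactly on $[0,r_*]$.

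Let $c_0=\log_2(1+r)$ and $\Psi(v)=\Gamma(v)-c_0H\{(1-\sqrt{1-v^2})/2\}$. Then $\Psi(0)=\Psi(1)=0$. Thus $c\ge c_0$, with equality if and only if $\Psi\le0$ on $[0,1]$.

With $y=v^{-2}-1$, the derivative of $H\{(1-\sqrt{1-v^2})/2\}$ in $v$ is
$$y^{-1/2}\operatorname{arsinh}\sqrt y=\int_1^\infty\xi^{-1}(\xi^2+y)^{-1/2}\,d\xi.$$
Together with (S1) and (S2), this gives, for $0<v\le1$,
$$\Psi'(v)=D(y):=\int_1^\infty\frac{b(\xi)\,d\xi}{\sqrt{\xi^2+y}},\qquad b(\xi)=1\{\xi\le L\}-c_0/\xi.$$

We use Descartes' rule for Laplace transforms [12]. It states that the transform of a nonzero piecewise continuous function with at most two sign changes has at most two real zeros in its open half-line of convergence. Since $b$ changes sign at most twice, $\varphi(t)=\int_1^\infty b(\xi)e^{-t\xi^2}d\xi$ has at most two zeros in $t>0$. For $y>-1$, $D(y)$ is a positive constant times $\int_0^\infty e^{-yt}t^{-1/2}\varphi(t)\,dt$. A second application shows that $\Psi'$ has at most two zeros in $(0,1]$.

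Also $\Psi'<0$ near zero, because $\sqrt y\,D(y)\le L-1-c_0\operatorname{arsinh}\sqrt y$. Finally, $\Psi'(1)=\log L-c_0$.

If $r>r_*$, then $\Psi'(1)<0$, so $\Psi>0$ just below 1 and $c>c_0$. Suppose instead that $r\le r_*$ and $\Psi(v_0)>0$ for some $v_0$. Then $\Psi'$ is negative near zero, positive somewhere before $v_0$, negative somewhere in $(v_0,1)$, and nonnegative at 1. This requires three zeros, a contradiction.

For the asymptotics, let $r\to\infty$. Taking $\lambda=1/\log r$ and $v=\lambda/r$ in (3.1) gives $\Gamma(v)\ge\{1-o(1)\}rv^2$. The corresponding $p$ satisfies $p\sim v^2/4$ and $H(p)\sim2p\log r$. Hence $c\ge\{2-o(1)\}r/\log r$.

Conversely, $\Gamma(v)\le\max_\lambda(2\lambda v-\lambda^2/r)=rv^2$, and $\Gamma(v)\le v\log L$ by (S1) and (S2). We also have $v^2\le4p$ and $H(p)\ge p\log(1/p)$. Let $p_1=(\log r)^6/r^2$.

- For $p\le p_1$, the ratio in (3.1) is at most $4r/\log(1/p_1)\sim2r/\log r$.
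- For $p>p_1$, it is at most $2\log L/(\sqrt{p_1}\log2)=O(r/\log^2r)$.

Thus $c\sim2r/\log r$, and $r\sim1/\rho$. ∎

## S5 Proof of Theorem 3.2

**Upper bound.** Fix $\rho\ge1/2$, so that $r\le1$, and let $\gamma=2/\log_2(1+r)\ge2$. We show by induction on $n$ that
$$N(f)^\gamma\le\sum_x|f(x)|^\gamma.\tag{S9}$$
The case $n=0$ is trivial. Choose a symbol $o$ maximizing $b=N(f_o)$, and let $a$ be the largest $N(f_i)$ with $i\ne o$. It suffices to prove $N(f)^\gamma\le a^\gamma+b^\gamma$. After scaling, assume $a=1-t$ and $b=1+t$ with $t\in[0,1]$.

Let $G^i$ attain $N(f_i)$. For $W\in[0,1]$, define $G(*,\cdot)=WG^o/\varepsilon$ and $G(i,\cdot)=(G^i-WG^o)/\rho$ for every symbol $i$. This is unbiased for $f$, so
$$N(f)^2\le W^2b^2/\varepsilon+\max\{(1-W)b,\ a+Wb\}^2/\rho.$$
If $t\ge r$, then $a\le(\rho-\varepsilon)b$, and $W=\varepsilon$ gives $N(f)\le b$. If $t<r$, then $W=t/b$ gives $N(f)^2\le(1+r)(1+t^2/r)$. It remains to check that
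$$\psi(t)=\tfrac1\gamma\log\{(1+t)^\gamma+(1-t)^\gamma\}-\tfrac12\log\{(1+r)(1+t^2/r)\}$$
is nonnegative on $[0,r]$.

We have $\psi(0)=0$ and $\psi(r)\ge0$. With $T=\tanh\{(\gamma-1)\operatorname{artanh}t\}$,
$$\psi'(t)=\frac T{1+tT}-\frac{t/r}{1+t^2/r},$$
which has the sign of $T/t-1/r$. For $k\ge1$, the ratio $\tanh(kx)/\tanh x$ is nonincreasing in $x>0$, since its logarithmic derivative is $2k/\sinh(2kx)-2/\sinh(2x)\le0$. So $\psi'$ never changes from negative to positive. The minimum of $\psi$ is at an endpoint, which proves (S9).

By (S9) with $f=1_{\mathcal T}$, spectrum $g$ gives an unbiased estimate of $\pi(\mathcal T)$ with second moment at most $\rho_g^{-\log_2M}$. Averaging with weights $\rho_g^{\log_2M}/q_{\rm eff}$ gives variance at most $1/q_{\rm eff}$.

**Lower bound.** Let $n=\lfloor\log_2M\rfloor+1$, and let $\mathcal T$ contain the strings with an even number of ones. Set
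$$\pi^\pm(x)=2^{-n}\{1\pm\delta(-1)^{x_1+\dots+x_n}\},\qquad\delta^2=\min\{1,1/(4q_{\rm eff})\}.$$
The values of $\pi_0$ differ by $\delta$. The two laws of $S_g$ agree on incomplete spectra, so their Hellinger affinity is $1-\rho_g^n(1-\sqrt{1-\delta^2})\ge1-\rho_g^n\delta^2$. The affinity for all the data is at least $1-q_{\rm eff}\delta^2\ge3/4$. Now (S4) gives risk at least $\delta^2/8$. ∎

## S6 Proof of Theorem 4.1

Let $f(x)=\Pr\{\phi(S)=x\mid X=x\}$. It suffices to show that $\Delta_q(f)\to0$ uniformly. The quantity
$$\sum_x\pi(x)|f(x)-\mathbb E_xG|+q^{-1/2}\|G\|\tag{S10}$$
is continuous, convex in $G$, and affine in $\pi$ on a compact simplex. By the minimax theorem [13], the maximum over $\pi$ and the infimum over $G$ can be exchanged. To bound $\Delta_q(f)$, we may therefore fix $\pi$ and let $G$ depend on it.

Let $I$ be the set of detected sites. Fix $\eta\in(0,1)$, and obtain $J\subseteq I$ by holding out each element independently with probability $\eta$. Write $\pi(x\mid x_J)=\Pr(X=x\mid X_J=x_J)$, taken to be zero when the conditioning event is null.

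**Lemma S6.1.** *For every $m>1$,*
$$\Pr\{\phi(S)=X,\ \pi(X\mid X_J)<1/m\}\le\frac{\eta\log M+1}{\log m}.$$

*Proof.* Condition on $I$, which is independent of $X$. Let $\mathcal E\subseteq\mathcal T$ contain the peptides that $\phi$ identifies correctly from the sites in $I$. We may assume $\pi(\mathcal E)>0$. Let $X'\sim\pi(\cdot\mid\mathcal E)$, and write Ent for Shannon entropy. For fixed $J$,
$$\sum_{x\in\mathcal E}\pi(x)\log\frac1{\pi(x\mid x_J)}=\pi(\mathcal E)\operatorname{Ent}(X'\mid X'_J)+\sum_a\pi(\mathcal E,X_J=a)\log\frac{\pi(X_J=a)}{\pi(\mathcal E,X_J=a)}.$$
The last sum is at most one, because $\log t\le t$.

Shearer's inequality [14] states that a random $J\subseteq I$ containing each element with probability $1-\eta$ satisfies $\mathbb E_J\operatorname{Ent}(X'_J)\ge(1-\eta)\operatorname{Ent}(X'_I)$. Here $X'_I$ determines $X'$, so
$$\mathbb E_J\operatorname{Ent}(X'\mid X'_J)\le\eta\operatorname{Ent}(X')\le\eta\log M.$$
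Average over $I$ and apply Markov's inequality to $1\{\phi(S)=X\}\log\{1/\pi(X\mid X_J)\}$. ∎

Given $J$ and $X$, the sites outside $J$ are detected independently with probability $\rho'=\rho\eta/(\varepsilon+\rho\eta)$. The corresponding odds of being missed are $r'=r/\eta$. For each $J$ and $x_J$, consider the function of the remaining coordinates
$$x_{J^c}\mapsto\Pr\{\phi(S)=x\mid J,X=x\}\ 1\{\pi(x\mid x_J)\ge1/m\}.$$
It takes values in $[0,1]$ and is nonzero at no more than $m$ points. Let $\theta\in(0,1)$ satisfy $r'\theta\le1/2$. Proposition S2.1 at detection probability $\rho'$ gives an estimator $G_{J,x_J}$ of this function with bias at most $e_M$ and norm at most $\sqrt q\,e_M$, where
$$e_M=(m^{c'}/q)^{\theta/2},\qquad c'=c(\rho')+3r'^3\theta^2.$$

Put $G(S)=\mathbb E\{G_{J,S_J}(S_{J^c})\mid S\}$. Jensen's inequality gives $\|G\|\le\sqrt q\,e_M$. The first term of (S10) is at most $e_M$ plus the probability in Lemma S6.1. Hence
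$$\Delta_q(f)\le2e_M+\frac{\eta\log M+1}{\log m}.$$

Fix $\delta>0$ and take $m=M^{\eta/\delta}$. We have $\eta c'=r\{c(\rho')/r'+3(r'\theta)^2\}$, and $c(\rho')/r'\to0$ as $\eta\to0$ by Proposition 3.1. We can therefore choose $\eta$ and then $\theta$, depending only on $\rho,\alpha$ and $\delta$, so that $\eta c'/\delta\le\alpha/2$. This gives
$$\Delta_q(f)\le2M^{-\alpha\theta/4}+\delta+\frac{\delta}{\eta\log M}.$$
Letting $M\to\infty$ and then $\delta\to0$ completes the proof. ∎
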